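# A Sharp Dimension-Free Threshold for Spurious Local Minima in Single Source Localization with Gaussian Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many Gaussian sensors are needed to remove the spurious local minima from the maximum likelihood formulation of single source localization. Let $m$ sensors be drawn independently from the standard Gaussian distribution on $\mathbb R^n$, where $m>n\ge2$. We prove that with probability at least $1-Ce^{-c(m-n)}$, simultaneously for all positive range measurements, the value of every local minimizer is at most $K$ times the global minimum. The constants $K,C,c$ are absolute. In particular, with exact ranges the source is the only local minimizer, wherever it lies. In large dimension the factor can be taken arbitrarily close to one, with $C$ and $c$ depending on it. Conversely, with probability at least $2^{-(m-n)/2}$ some source has a spurious local minimizer. The threshold is therefore $m-n\to\infty$, whatever the dimension. As a consequence, a closed form iteration attains the same guarantees from almost every starting point.

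**Keywords:** Single source localization, nonsmooth nonconvex minimization, optimization landscape, spurious local minima, smallest singular values, alternating minimization.

**AMS Subject Classification:** 90C26, 90C90, 60B20, 65K05.

## 1 Introduction

Positioning systems often have to locate an object from its distances to known points. An array of sensors $\mathcal A=\{a_1,\dots,a_m\}\subset\mathbb R^n$ reports positive numbers

$$d_j=\|\bar x-a_j\|+\varepsilon_j,\qquad j=1,\dots,m, \tag{1.1}$$

where $\bar x$ is the unknown source and $\varepsilon$ is noise. For white Gaussian noise, the maximum likelihood estimate of $\bar x$ solves

$$\min_{x\in\mathbb R^n}\Big\{f(x):=\sum_{j=1}^m(\|x-a_j\|-d_j)^2\Big\}. \tag{LS}$$

This problem is nonsmooth and nonconvex. Squaring the ranges gives a model that can be solved globally, at the price of changing the estimator [2]. Iterative methods for (LS) itself were proposed by Beck, Teboulle and Chikishev [3] and by Luke, Sabach, Teboulle and Zatlawey [14]. The method of [14] converges from every starting point to a critical point of a smooth reformulation of (LS), but that theorem says nothing about the quality of the limit.

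The experiments in [14] suggest that much more is true. With $m=3,5,7,10$ random sensors in a square, the method was beaten by the more elaborate SWLS scheme of [3] in $264,114,61,18$ out of $1000$ trials. For $m\ge20$ the two returned the same solutions. This raises the question studied here: *how many random sensors does it take before local minimization solves (LS)?*

The closest results on (LS) are those of Pun and So. They prove local strong convexity at the optimum [18], and they prove global strong convexity under conditions on the sensors, the source and the noise, and bound the number of critical points [19]. Zeng et al. [25] obtain asymptotically efficient estimators by refining a specially constructed starting point. For a weighted squared-range loss, Fidan, Dasgupta and Anderson [12] give regions of source positions for which descent succeeds. For network localization with squared distances and complete exact data, spurious minima disappear once extra dimensions are added [7, 8, 24]. We know of no earlier global landscape theorem for (LS) that is uniform in the source and the measurements.

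We answer the question for Gaussian sensors in every dimension $n\ge2$. At least $n+1$ sensors are needed, since otherwise a source cannot be told from its mirror image. We show that only the *excess* $m-n$ matters. Outside an event of probability $Ce^{-c(m-n)}$, every local minimizer is optimal up to an absolute factor, for all positive data at once. For every $\eta>0$ the factor can be taken to be $1+\eta$ once $n$ is large, with $C$ and $c$ depending on $\eta$. The failure probability is sharp up to the constants. For comparison, the landscape theorem for phase retrieval in [23] uses on the order of $n\log^3n$ measurements.

The proof starts from an exact formula for the optimality gap at a critical point. It is a nonquadratic relative of the identities used for trust region subproblems, where local nonglobal minimizers are tied to the two smallest eigenvalues [16]. Here a spurious minimizer appears when the array is much thinner in one direction than in all others, in agreement with the mirror solutions observed in [10]. A Gaussian array with $m-n\ll n$ is extremely thin, but when $m-n$ is large it is almost equally thin in many directions. We show that this is enough.

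The results have three limitations. The constants for small $n$ come from compactness and are not explicit. In fixed dimension we also cover sensors uniform in a disc or a ball, but not the square used in [14]. Finally, for noisy data we bound the ratio to the optimal value, and we prove exact optimality only under a small noise condition.

Section 2 contains the gap formula and the basic obstruction. Section 3 gives deterministic sufficient conditions on the array. In Section 4 we verify them for Gaussian sensors and prove the main result (Theorem 4.1). Section 5 draws the algorithmic consequences (Theorem 5.1).

Throughout, $n\ge2$ and all $d_j$ are positive. We write $\mathbf 1$ for the all-ones vector, $e_j$ for the coordinate vectors and $M^\dagger$ for the pseudoinverse of $M$. The vector $y_J$ agrees with $y$ on the index set $J$ and vanishes elsewhere. The positive constants $C,c$ may change from line to line.

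## 2 An Exact Formula for the Optimality Gap of (LS)

Let $r(x)\in\mathbb R^m$ have entries $r_j(x)=\|x-a_j\|$, so that $f(x)=\|r(x)-d\|^2$. For $x\notin\mathcal A$ put

$$u_j=\frac{x-a_j}{r_j(x)},\qquad w_j=\frac{d_j}{r_j(x)},\qquad \mu=\sum_j(w_j-1).$$

Differentiation gives

$$\tfrac12\nabla f(x)=\sum_j(1-w_j)(x-a_j),\qquad \tfrac12\nabla^2f(x)=\sum_jw_ju_ju_j^T-\mu I. \tag{2.1}$$

A *second-order critical point* is a point $q\notin\mathcal A$ with $\nabla f(q)=0$ and $\nabla^2f(q)\succeq0$. A sensor is never a local minimizer (see also [3]), because

$$f(a_i+z)+f(a_i-z)-2f(a_i)\le-4d_i\|z\|+O(\|z\|^2).$$

Hence every local minimizer is a second-order critical point.

**Definition 2.1.** Let $K\ge1$. An array is *$K$-benign* if, for every $d\in\mathbb R^m_{++}$, every second-order critical point $q$ satisfies $f(q)\le K\min f$.

When two points $q$ and $p$ are compared, we evaluate $u_j,w_j,\mu$ at $q$ and write

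$$r=r(q),\quad s=r(p),\quad D=\|q-p\|,\quad W=\sum_jw_j(r_j-s_j)^2,\quad y_j=r_j^2-s_j^2 .$$

**Proposition 2.1.** *Let $q$ be a second-order critical point. For every $p\in\mathbb R^n$,*

$$f(q)-f(p)=\mu D^2-W. \tag{2.2}$$

*For every orthogonal projection $P$ of rank $h$,*

$$h\mu\le\sum_jw_j\|Pu_j\|^2. \tag{2.3}$$

*In particular, $\mu\le m/(n-1)$.*

*Proof.* Since $y_j=2\langle q-a_j,q-p\rangle-D^2$, we have

$$(1-w_j)y_j=2(r_j-d_j)\langle u_j,q-p\rangle+(w_j-1)D^2. \tag{2.4}$$

As $\nabla f(q)=0$, these terms add up to $\mu D^2$. Now (2.2) follows by summing the identity

$$(r_j-d_j)^2-(s_j-d_j)^2=(1-w_j)y_j-w_j(r_j-s_j)^2 .$$

Inequality (2.3) says that $\operatorname{tr}(P\nabla^2f(q))\ge0$. For $P=I$ it reads $n\mu\le m+\mu$. $\square$

Translations preserve Definition 2.1. Except in Section 3.2, we therefore assume that $\sum_ja_j=0$. Let $A$ be the $m\times n$ matrix with rows $a_j^T$, and list its singular values in *increasing* order, $\sigma_1\le\dots\le\sigma_n$. Then

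$$y=(\|q\|^2-\|p\|^2)\mathbf 1-2A(q-p). \tag{2.5}$$

Since $A^T\mathbf 1=0$, whenever $\sigma_1>0$ we get

$$\|A^\dagger y\|=2D,\qquad \|y\|\ge2\sigma_1D. \tag{2.6}$$

The next result shows that a single thin direction creates a spurious minimizer.

**Proposition 2.2.** *If $\sigma_2^2>2\sigma_1^2>0$, then there is a source for which, with exact ranges, $f$ has a local minimizer that is not global.*

*Proof.* Let $e$ be a unit right singular vector for $\sigma_1$, and place the source at $Re$. As $R\to\infty$, uniformly in $|t|\le1$ and $\|v\|=1$,

$$f((R+t)v)\longrightarrow g(t,v):=\sum_j(t-\langle a_j,v-e\rangle)^2=mt^2+\|A(v-e)\|^2 .$$

With $b=-\langle v,e\rangle$ we have

$$\|A(v-e)\|^2\ge\sigma_1^2(1+b)^2+\sigma_2^2(1-b^2)=4\sigma_1^2+(1-b)\big[\sigma_2^2(1+b)-\sigma_1^2(3+b)\big].$$

The bracket is positive near $b=1$. Thus $(0,-e)$ is a strict local minimizer of $g$, with value $4\sigma_1^2$. By uniform convergence, for large $R$ the function $f$ has a local minimizer with positive value, whereas $\min f=0$. $\square$

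## 3 Sufficient Conditions for a Benign Array

All results in this section are deterministic.

### 3.1 Arrays in Large Dimension

We consider arrays that satisfy

$$\|A\|\le3\sqrt m,\qquad\sum_j(\|a_j\|-\sqrt n)^2\le9m. \tag{H0}$$

Put $R(x)=(\|x\|^2+n)^{1/2}$ and fix $\eta\in(0,1)$. For given data, call $(q,p)$ a *bad pair* if $q$ is a second-order critical point, $p$ is a global minimizer, and $f(q)-f(p)>\eta f(q)$. If no data admit a bad pair, the array is $(1-\eta)^{-1}$-benign. For a bad pair we write $R=R(q)$ and $F=f(q)>0$.

**Lemma 3.1.** *Assume (H0) and $n\ge\max\{729,\,1+36/\eta\}$. Then*

$$\|r(x)-R(x)\mathbf 1\|\le9\sqrt m\qquad\text{for all }x\in\mathbb R^n. \tag{3.1}$$

*Every bad pair satisfies*

$$\|r-s\|\le2\sqrt F,\qquad \eta F<\mu D^2\le16\mu R^2. \tag{3.2}$$

*Moreover, for a bad pair there is no $\sigma>0$ such that both*

$$\mu\le\Big(1+\frac\eta{16}\Big)\frac{\sigma^2}{R^2}\qquad\text{and}\qquad\min\{W,\|r-s\|^2\}\ge\Big(1-\frac\eta{16}\Big)\frac{\sigma^2D^2}{R^2}. \tag{3.3}$$

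*Proof.* Let $\tilde r_j=(\|x\|^2+\|a_j\|^2)^{1/2}$. Then $|\tilde r_j-R(x)|\le|\|a_j\|-\sqrt n|$. Also $|r_j(x)-\tilde r_j|\le2|\langle a_j,x\rangle|/\|x\|$ for $x\ne0$, while $r_j(x)=\tilde r_j$ for $x=0$. With (H0) this gives (3.1).

For a bad pair, $\|r-s\|\le\sqrt{f(q)}+\sqrt{f(p)}\le2\sqrt F$. Proposition 2.1 gives $\eta F<\mu D^2\le mD^2/(n-1)$. By (3.1),

$$|R(p)-R|\le18+2\sqrt{F/m}\le18+D/3 .$$

Since $D\le R+R(p)$, we get $D\le3R+27\le4R$. This proves (3.2).

Finally, (3.3) would give $\sigma^2D^2/R^2\le2\|r-s\|^2\le8F$. Then (2.2) would give $f(q)-f(p)\le\frac\eta8\sigma^2D^2/R^2\le\eta F$, a contradiction. $\square$

For the rest of Section 3.1, $C$ denotes absolute constants. We set $\theta=c_0\eta$, where the absolute constant $c_0\le1/2$ is so small that every term $C\theta$ below is at most $\eta/16$.

We first treat arrays with few excess sensors. The hypothesis on the columns of $A^\dagger$ says that no single sensor has much influence on the thin directions.

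**Proposition 3.1.** *There exist $\gamma\in(0,1)$ and integers $\ell\le n_1$, depending only on $\eta$, with the following property. Suppose that $n\ge n_1$, $n<m\le2n$, (H0) holds, and for some $\sigma\in(0,\gamma\sqrt n]$,*

$$(1-\theta)\sigma\le\sigma_1\le\sigma_\ell\le(1+\theta)\sigma,\qquad\max_j\|A^\dagger e_j\|\le\gamma/\sigma. \tag{H1}$$

*Then the array is $(1-\eta)^{-1}$-benign.*

*Proof.* Choose $\ell\ge2+(162+48/\eta)/\theta^2$. Then choose $\gamma$ with $32\gamma^2\le\eta\theta^2$ and $14\gamma\sqrt\ell\le\theta$, and choose $n_1\ge\ell$ so that Lemma 3.1 applies.

Suppose that $(q,p)$ is a bad pair. We have $m\le2R^2$ and $\mu\le3$. By (3.1) and (3.2), $r_j\le14R$ for all $j$, and $F\le48R^2/\eta$. Moreover, the set

$$J=\{j:\ |r_j-R|>\theta R\ \text{ or }\ |d_j-r_j|>\theta R\}$$

has at most $(81m+F)/(\theta R)^2\le\ell-2$ elements.

The span of the first $\ell$ right singular vectors therefore contains a unit vector $v$ orthogonal to $q$ and to all $a_j$ with $j\in J$. Applying (2.3) to $P=vv^T$ yields

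$$\mu\le\sum_{j\notin J}\frac{w_j\langle a_j,v\rangle^2}{r_j^2}\le(1+C\theta)\frac{\sigma^2}{R^2}\le2\gamma^2 .$$

This is the first inequality in (3.3).

We claim that $r_j\ge\sqrt F/\theta$ for every $j$. Otherwise, for some $j$,

$$D\le r_j+s_j\le2r_j+2\sqrt F\le4\sqrt F/\theta .$$

Then $\mu D^2\le32\gamma^2F/\theta^2\le\eta F$, contrary to (3.2).

It follows that $w_j\ge1-\theta$ and $s_j\le(1+2\theta)r_j$ for *all* $j$, including those in $J$. Since $r_j-s_j=y_j/(r_j+s_j)$,

$$\min\{W,\|r-s\|^2\}\ge(1-C\theta)\sum_j\frac{y_j^2}{4r_j^2}\ge(1-C\theta)\frac{Y^2}{4R^2},\qquad Y^2:=\|y_{J^c}\|^2+\frac{\|y_J\|^2}{14^2}.$$

On the other hand, by (2.6) and (H1),

$$2\sigma D=\sigma\|A^\dagger y\|\le\frac{\|y_{J^c}\|}{1-\theta}+\gamma\sqrt\ell\,\|y_J\|\le(1+C\theta)Y .$$

This gives the second inequality in (3.3), contradicting Lemma 3.1. $\square$

For larger arrays there may be too many exceptional sensors to find a direction orthogonal to all of them. We average over many directions instead. No upper bound on $m$ is needed.

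**Proposition 3.2.** *For every $\kappa\in(0,1/2)$ there exists $n_2=n_2(\eta,\kappa)$ with the following property. Suppose that $m>n\ge n_2$ and (H0) holds. Put $h=\lceil\kappa n\rceil$, and suppose that for some $\sigma>0$ with $\kappa m\le\sigma^2\le m$,*

$$\sigma_{h+1}\le(1+\theta)\sigma,\qquad\sum_{j\notin J}(\langle a_j,v\rangle-b)^2\ge(1-\theta)^2\sigma^2, \tag{H2}$$

*for all unit vectors $v$, all $b\in\mathbb R$ and all $J$ with $|J|\le\kappa m$. Then the array is $(1-\eta)^{-1}$-benign.*

*Proof.* The constants in $O(\cdot)$ depend only on $\eta$ and $\kappa$. Suppose that $(q,p)$ is a bad pair, and let $N=\{j:r_j<(1-\theta)R\}$. By (3.1), $|N|=O(m/R^2)$. Also

$$\sum_{j\notin N}(w_j-1)^2\le4F/R^2. \tag{3.4}$$

The weights with $j\in N$ may be large, so we first control their sum. Put $S=\sum_{j\notin N}(w_j-1)$. Then $|S|\le2\sqrt{mF}/R$. The equation $\nabla f(q)=0$ reads

$$Sq=\sum_{j\notin N}(w_j-1)a_j-\sum_{j\in N}(d_j-r_j)u_j .$$

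Hence $|S|\,\|q\|\le6\sqrt{mF}/R+\sqrt{|N|F}=O(\sqrt{mF}/R)$. Since $R\le\|q\|+\sqrt n$, the two bounds on $S$ give

$$\sum_{j\in N}w_j=|N|+\mu-S\le\mu+O\Big(\frac{m+\sqrt{nmF}}{R^2}\Big). \tag{3.5}$$

Let $P$ project onto an $h$-dimensional subspace that is orthogonal to $q$ and lies in the span of the first $h+1$ right singular vectors. Then $Pu_j=-Pa_j/r_j$, so

$$Q:=\sum_{j\notin N}\|Pu_j\|^2\le(1+C\theta)\frac{h\sigma^2}{R^2}.$$

Using $\|Pu_j\|\le1$, (2.3), (3.4) and the Cauchy–Schwarz inequality, we obtain

$$h\mu\le Q+\frac{2\sqrt{FQ}}R+\sum_{j\in N}w_j .$$

Insert (3.5), multiply by $R^2/h$, and put $M=\mu R^2$. The result is

$$M\le(1+C\theta)\sigma^2+O(n^{-1/2})\big(\sqrt{mF}+m+M\big).$$

By (3.2), $F\le16M/\eta$, so $\sqrt{mF}=O(m+M)$. Also $m\le\sigma^2/\kappa$. For large $n$ we conclude that $M\le(1+C\theta)\sigma^2$, which is the first inequality in (3.3).

In particular $F=O(m)$, so each of $r,s,d$ lies within $O(\sqrt m)$ of $R\mathbf 1$. Let $J$ be the set of indices at which one of $r_j,s_j,d_j$ differs from $R$ by more than $\theta R$. Then $|J|=O(m/R^2)=O(m/n)$, which is at most $\kappa m$ for large $n$. By (2.5) and (H2), $\|y_{J^c}\|\ge2(1-\theta)\sigma D$.

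For $j\notin J$ we have $w_j\ge1-2\theta$ and $r_j+s_j\le2(1+\theta)R$. Summing over these indices gives the second inequality in (3.3), contradicting Lemma 3.1. $\square$

### 3.2 Arrays in Fixed Dimension

Fix $n\ge2$. Let $\nu$ be a probability measure with finite second moment and density $\varphi(\|z\|)$, where $\varphi$ is bounded and nonincreasing. Examples are the standard Gaussian measure and the uniform measure on a ball centered at the origin. We begin with the problem in which the sensors are replaced by $\nu$ and the ranges are exact. The proof uses the classical device of pairing points by reflection.

**Lemma 3.2.** *Let $p\ne q$ and $Z\sim\nu$. Put $r=\|q-Z\|$, $s=\|p-Z\|$, $u=(q-Z)/r$ and $w=s/r$. Then the following two conditions cannot both hold:*

$$\mathbb E[(r-s)u]=0,\qquad\mathbb E[w(1-\langle u,v\rangle^2)]\le1\ \text{ for all unit }v. \tag{3.6}$$

*Proof.* Assume the first condition. If $p$ is not a multiple of $q$, choose a unit vector $v\perp q$ with $\langle v,p\rangle>0$. Reflection of $Z$ in $v^\perp$ preserves $\nu$ and $r$, and $s$ is smaller on the side where $\langle Z,v\rangle>0$. Hence

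$$\mathbb E[(r-s)\langle u,v\rangle]=\mathbb E[w\langle Z,v\rangle]<0,$$

a contradiction. After a rotation we may thus assume $q=q_1e_1$ and $p=p_1e_1$, with $q_1>0$.

Suppose that $p_1<0$. The operator $\mathcal L=z_1\partial_2-z_2\partial_1$ generates rotations, and

$$\mathcal L(z_2w)=z_1w+p_1\frac{z_2^2}{rs}-q_1wu_2^2 .$$

The right-hand side is $\nu$-integrable, because $1/r$ is locally integrable for $n\ge2$. Its integral vanishes over every rotation orbit that avoids $p$ and $q$, so its expectation is zero. The first condition also gives $\mathbb E[Z_1w]=-q_1\mathbb E[1-w]$. Therefore

$$q_1\,\mathbb E[1-w(1-u_2^2)]=p_1\,\mathbb E[Z_2^2/(rs)]<0,$$

and the second condition fails for $v=e_2$.

Now suppose that $p_1\ge0$, and regard $g=(r-s)u_1$ as a function of $z$. Given $c>0$, pair the points $z^\pm$ that have first coordinates $c\pm t$, where $t>0$, and agree in all other coordinates. Their densities satisfy $\varphi^-\ge\varphi^+$, and

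$$g^+\varphi^++g^-\varphi^-=(g^++g^-)\varphi^++g^-(\varphi^--\varphi^+).$$

It suffices to choose $c$ so that $g^-$ and $g^++g^-$ have one common strict sign almost everywhere. Then $\mathbb Eg\ne0$, contradicting the first condition.

If $p_1<q_1$, take $c=(p_1+q_1)/2$ and put $b=(q_1-p_1)/2$. Let $r<s$ be the distances from $z^+$ to $q$ and $p$. At $z^-$ these distances are interchanged. Off the first axis we get

$$g^-=(s-r)\frac{b+t}s>0,\qquad g^++g^-=(s-r)\Big(\frac{b+t}s-\frac{b-t}r\Big)>0,$$

because $x\mapsto x/\sqrt{x^2+a^2}$ is strictly increasing when $a\neq0$.

If $p_1>q_1$, take $c=q_1$. Both points have the same $r$, and $s^->\max\{r,s^+\}$. Hence $g^-=(r-s^-)t/r<0$ and $g^++g^-=(s^+-s^-)t/r<0$. $\square$

Let $\nu_{\mathcal A}$ be the empirical measure of the array, and let $\mathcal W_2$ be the quadratic Wasserstein distance. The main point of the next result is its uniformity over all data, including sources arbitrarily far away.

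**Proposition 3.3.** *Let $n$ and $\nu$ be as above.*

1. *There exist $\delta>0$ and $K$ such that every array with $\mathcal W_2(\nu_{\mathcal A},\nu)\le\delta$ is $K$-benign.*
2. *For all $\eta,B>0$ there exists $\delta>0$ such that, if $\mathcal W_2(\nu_{\mathcal A},\nu)\le\delta$ and (1.1) holds with $\|\bar x\|\le B$ and $\|\varepsilon\|^2\le\delta m$, then every second-order critical point $q$ satisfies $f(q)\le(1+\eta)\min f$.*

*Proof.* 1. Otherwise there is a sequence of arrays with $\mathcal W_2(\nu_{\mathcal A},\nu)\to0$, together with data, second-order critical points $q$ and points $p$, such that $f(q)>0$ and $f(p)/f(q)\to0$. We suppress the sequence index and pass to subsequences freely.

Let $Z$ be a uniformly chosen sensor, and let $d,r,s,u,w$ be the associated random variables. We may couple these so that $Z\to\bar Z\sim\nu$ in $L^2$. In particular $\|Z\|^2$ is uniformly integrable. Write $\|\cdot\|_2$ for the $L^2$ norm, and put $\Delta=\|r-s\|_2$. Then $0<\Delta\le D$, and

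$$\|s-d\|_2=o(\Delta),\qquad\mathbb E[(r-d)u]=0,\qquad\mathbb E[w(1-\langle u,v\rangle^2)]\le1\ \text{ for all unit }v. \tag{3.7}$$

Proposition 2.1 gives $\mathbb Ew\le2$. We may assume that $e=(q-p)/D$ converges to some $\bar e$.

*Case 1: $q\to\bar q$.* If $\|p\|\to\infty$, then $d/\|p\|\to1$ and $w\to\infty$ in probability, contradicting $\mathbb Ew\le2$. So we may assume $p\to\bar p$.

If $\bar p\ne\bar q$, pass to the limit in (3.7), using Fatou's lemma for the last condition. This yields (3.6) for $(\bar q,\bar p)$, which Lemma 3.2 excludes.

If $\bar p=\bar q$, let $\bar u=(\bar q-\bar Z)/\|\bar q-\bar Z\|$. The variable $(r-s)/D$ is bounded by $1$ and tends to $\langle\bar u,\bar e\rangle$ in probability. Hence

$$D^{-1}\,\mathbb E[(r-s)\langle u,e\rangle]\longrightarrow\mathbb E\langle\bar u,\bar e\rangle^2>0. \tag{3.8}$$

But by (3.7) the left-hand side tends to zero.

*Case 2: $t:=\|q\|\to\infty$.* Now $\langle u,q/t\rangle\to1$ in $L^2$, so (3.7) gives $\mathbb E[r-s]=o(\Delta)$. Since $|r-s-(t-\|p\|)|\le2\|Z\|$, it follows that both $t-\|p\|$ and $\Delta$ are bounded. Let $G$ be the event $\|Z\|\le t/2$. Uniform integrability gives $\mathbb P(G^c)=o(t^{-2})$.

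Put $\alpha=(t^2-\|p\|^2)/(2t)$, $\beta=D/t$ and $\lambda=|\alpha|+\beta$. Then

$$\frac{r-s}\lambda=\frac{\alpha-\beta\langle Z,e\rangle}\lambda\cdot\frac{2t}{r+s}.$$

The last factor tends to $1$ in probability and is at most $4$ on $G$. On $G^c$ we have $|r-s|/\lambda\le D/\beta=t\le2\|Z\|$. Thus $(r-s)/\lambda$ converges in $L^2$ to $\bar\alpha-\bar\beta\langle\bar Z,\bar e\rangle$, where $|\bar\alpha|+\bar\beta=1$. The relation $\mathbb E[r-s]=o(\Delta)$ forces $\bar\alpha=0$. Consequently both $(r-s)/\beta$ and $(r-d)/\beta$ converge in $L^2$ to $-\langle\bar Z,\bar e\rangle$.

Let $\tau^2=\mathbb E\bar Z_1^2>0$ and $S=\mathbb E[(w-1)1_G]$. Average (2.4) over $G$ and use $\mathbb E[(r-d)u]=0$ to get

$$SD^2=\mathbb E\Big[(r-d)(r-s)\Big(1+\frac sr\Big)1_G\Big]+2\,\mathbb E\big[(r-d)\langle u,q-p\rangle1_{G^c}\big].$$

On $G$, the factor $1+s/r$ is bounded, and it tends to $2$ in probability. The last term is $O(\beta D\,\mathbb P(G^c)^{1/2})=o(\beta^2)$. Hence $t^2S\to2\tau^2$.

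On the other hand, the last condition in (3.7), with $v\perp q$, gives

$$t^2S\le\mathbb E\Big[w\,\langle Z,v\rangle^2\frac{t^2}{r^2}1_G\Big]+t^2\,\mathbb P(G^c).$$

On $G$ we have $t^2/r^2\le4$ and $|w-1|\le2|r-d|/t$. Replacing $w$ by $1$ therefore changes the expectation by at most

$$8\,\|r-d\|_2\,\big(\mathbb E[\|Z\|^4t^{-2}1_G]\big)^{1/2}.$$

This tends to zero, since the last integrand is at most $\|Z\|^2$ and tends to zero in probability. By isotropy of $\nu$ we obtain $t^2S\le\tau^2+o(1)$, a contradiction.

2\. Take a sequence of counterexamples with $\delta\to0$, and let $p$ be a global minimizer. By part 1, both $f(q)/m$ and $f(p)/m$ tend to zero. Along a subsequence, $q$, $p$ and $\bar x$ converge to points that are equidistant from $\nu$-almost every point. These limits must coincide, so (3.8) holds.

Let $u'=(p-Z)/s$. The first-order conditions at $q$ and $p$ give

$$\mathbb E[(r-s)u]=\mathbb E[(s-d)(u'-u)].$$

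Since $\|u'-u\|_2\to0$, (3.8) shows that $D=o(\|s-d\|_2)$. Hence $\|r-d\|_2\le\|s-d\|_2+D=(1+o(1))\|s-d\|_2$, a contradiction. $\square$

## 4 Landscape Analysis for Gaussian Sensors

In this section the sensors are independent standard Gaussian vectors, and $k=m-n\ge1$. After centering, $A=UG$, where the columns of $U$ form a fixed orthonormal basis of $\mathbf 1^\perp$ and $G$ is an $(m-1)\times n$ standard Gaussian matrix.

We use two standard facts. A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean, or its median, by $t$ with probability at most $e^{-t^2/2}$ [6]. For an $N\times n$ standard Gaussian matrix with $N\ge n$, each of the events

$$\sigma_{\min}\le\sqrt N-\sqrt n-t,\qquad\sigma_{\max}\ge\sqrt N+\sqrt n+t \tag{4.1}$$

has probability at most $e^{-t^2/2}$ [9].

**Proposition 4.1.** *Condition (H0) holds with probability at least $1-2e^{-m/2}$.*

*Proof.* The first inequality follows from (4.1) with $t=\sqrt m$. Since $\|a_j\|^2\sim(1-1/m)\chi_n^2$, we have

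$$\mathbb E(\|a_j\|-\sqrt n)^2\le\mathbb E(\|a_j\|^2-n)^2/n\le3 .$$

Thus $\big(\sum_j(\|a_j\|-\sqrt n)^2\big)^{1/2}$ is a $1$-Lipschitz function of $G$ with mean at most $\sqrt{3m}$. Apply concentration with $t=\sqrt m$. $\square$

When $k$ is small compared with $\sqrt n$, the lower bound in (4.1) gives no information. We use the bidiagonal model of [11, 22] instead. The idea of studying the smallest singular values through its explicit inverse comes from Ramírez and Rider [20].

**Proposition 4.2.** *Given $\theta,\gamma\in(0,1)$ and $\ell\in\mathbb N$, there exist $\delta\in(0,\gamma^2]$ and $C,c>0$ such that, whenever $k\le\delta n$, condition (H1) holds for $\sigma=k/(2\sqrt n)$ with probability at least $1-Ce^{-ck}$.*

*Proof.* We choose $\xi>0$ small in terms of $\theta$, and then $\delta$ small in terms of $\xi$ and $\gamma$. By enlarging $C$, we may assume that $k$, and hence $n$, is large in terms of all these parameters and $\ell$.

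By [11, 22], the singular values of $G$ are distributed as those of the $n\times n$ upper bidiagonal matrix $B$ with independent entries

$$B_{ii}=b_i\sim\chi_{n+k-i},\qquad B_{i,i+1}=-c_i,\quad c_i\sim\chi_{n-i}.$$

For a positive integer $t$ and $0\le\lambda\le2t$, the formulas for the even moments of $\chi_a$ and Jensen's inequality give

$$\mathbb E\chi_a^\lambda\le(a+2t)^{\lambda/2},\qquad\mathbb E\chi_a^{-\lambda}\le(a-2t)^{-\lambda/2}\quad(\text{the latter for }a>2t). \tag{4.2}$$

*Step 1: the lower bound on $\sigma_1$.* Let $t=\lfloor\xi k\rfloor$. For $i\le j$,

$$(B^{-1})_{ij}=\frac{c_i\cdots c_{j-1}}{b_i\cdots b_j}.$$

So $\operatorname{tr}(B^TB)^{-t}$ is a sum of monomials in the $c_i$ and $1/b_i$, with each exponent at most $2t$. By independence and (4.2), its expectation is at most $\operatorname{tr}(\bar B^T\bar B)^{-t}$, where $\bar B$ is the deterministic bidiagonal matrix with

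$$\bar b_i^2=n+k-i-2t,\qquad\bar c_i^2=n-i+2t .$$

Define $\bar c_0$ by the same formula. Since $\bar c_i$ decreases with $i$,

$$x^T\bar Bx\ge\sum_i(\bar b_i-\bar c_{i-1})x_i^2\ge\bar\sigma\|x\|^2,\qquad\bar\sigma:=\frac{k-4t-1}{2\sqrt m}.$$

Thus all singular values of $\bar B$ are at least $\bar\sigma$.

The squared row norms $T_i$ of $\bar B^{-1}$ satisfy $T_n=\bar b_n^{-2}$ and $T_i=(1+\bar c_i^2T_{i+1})/\bar b_i^2$. Since $\bar b_i^2-\bar c_i^2=k-4t$, backward induction gives $T_i\le1/(k-4t)$. Therefore

$$\mathbb E\sigma_1^{-2t}\le\bar\sigma^{-2t+2}\frac n{k-4t}\le k\,\bar\sigma^{-2t}.$$

By Markov's inequality, $\mathbb P(\sigma_1\le(1-\xi)\bar\sigma)\le k(1-\xi)^{2t}\le Ce^{-ck}$. Our choice of parameters ensures $(1-\xi)\bar\sigma\ge(1-\theta)\sigma$.

*Step 2: the upper bound on $\sigma_\ell$.* Put $\beta=k/(2n)$ and $L=\lceil1/(\xi\beta)\rceil$. Then $L\le4n/(\xi k)$, so $\ell L\le n/2$. Let $\phi_i=\sin(\pi(i-1)/L)$ for $1\le i\le L+1$.

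For each offset $i_0\in\{0,L,\dots,(\ell-1)L\}$, define a vector $x$ supported on the block $\{i_0+1,\dots,i_0+L\}$ by

$$x_{i_0+i}=g_i\phi_i,\qquad g_1=1,\qquad g_{i+1}=g_i\,e^{-\beta}\,b_{i_0+i}/c_{i_0+i}.$$

Since $\phi_1=\phi_{L+1}=0$, the vector $Bx$ is supported on the same block, and

$$(Bx)_{i_0+i}=b_{i_0+i}\,g_i\,(\phi_i-e^{-\beta}\phi_{i+1}).$$

The vector of differences $\phi_i-\phi_{i+1}$ has norm $2\sin(\pi/(2L))\|\phi\|\le\pi\xi\beta\|\phi\|$. Suppose that

$$b_i\le(1+\xi)\sqrt n\ \text{ for all }i,\qquad|\log g_i|\le\xi\ \text{ in all }\ell\text{ blocks}. \tag{4.3}$$

Then each of the $\ell$ vectors satisfies

$$\|Bx\|\le(1+\xi)(1+\pi\xi)e^{2\xi}\beta\sqrt n\,\|x\|\le(1+\theta)\sigma\|x\| .$$

The blocks are disjoint, so the same inequality holds on the span of these vectors. Hence $\sigma_\ell\le(1+\theta)\sigma$.

For $\delta\le\xi$, the first part of (4.3) fails with probability at most $ne^{-\xi^2n/8}\le Ce^{-ck}$. For the second part, $\log g_i$ is a partial sum of at most $L$ of the independent variables $X_i=\log(b_i/c_i)-\beta$, $i\le\ell L$. We have

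$$\mathbb E\chi_a^\lambda=2^{\lambda/2}\,\frac{\Gamma((a+\lambda)/2)}{\Gamma(a/2)},\qquad(\log\Gamma)''(z)=z^{-1}+O(z^{-2}).$$

These give, with an absolute constant $C_1$,

$$|\mathbb EX_i|\le C_1\beta\Big(\delta+\frac\ell{\xi k}\Big),\qquad\log\mathbb Ee^{\lambda(X_i-\mathbb EX_i)}\le\frac{C_1\lambda^2}n\quad\text{for }|\lambda|\le\frac n4 .$$

Since $L\beta\le2/\xi$, the means contribute at most $\xi/2$ to any partial sum. By Doob's maximal inequality, the probability that some centered partial sum in a given block exceeds $\xi/2$ in absolute value is at most

$$2\exp\Big(-\frac{\lambda\xi}2+\frac{4C_1\lambda^2}{\xi k}\Big),\qquad0<\lambda\le\frac n4 .$$

Taking $\lambda$ to be a small multiple of $\xi^2k$ makes this at most $2e^{-ck}$.

*Step 3: the columns of $A^\dagger$.* Let $z\in\mathbb R^{m-1}$ be standard Gaussian and independent of $G$. Given $G$, the vector $G^\dagger z$ is Gaussian with covariance $(G^TG)^{-1}$. Hence $\|G^\dagger z\|^2$ has the law of a quotient $\chi_n^2/\chi_k^2$ of independent variables [17, Section 3.2].

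The law of $\|G^\dagger v\|$ is the same for all unit vectors $v$. With $t=\lfloor k/4\rfloor$, (4.2) therefore gives

$$\mathbb E\|G^\dagger v\|^{2t}=\frac{\mathbb E\chi_n^{2t}\ \mathbb E\chi_k^{-2t}}{\mathbb E\chi_{m-1}^{2t}}\le\Big(\frac2k\Big)^t .$$

Now $A^\dagger e_j=G^\dagger U^Te_j$ and $\|U^Te_j\|\le1$. Markov's inequality, a union bound and $\delta\le\gamma^2$ yield

$$\mathbb P\Big(\max_j\|A^\dagger e_j\|>\frac\gamma\sigma\Big)\le2n\Big(\frac k{2\gamma^2n}\Big)^t\le\frac k{\gamma^2}\,2^{1-t}\le Ce^{-ck}.\qquad\square$$

**Proposition 4.3.** *Given $\theta,\delta\in(0,1)$, there exist $\kappa\in(0,1/2)$, $n_3$ and $C,c>0$ with the following property. If $n\ge n_3$ and $k\ge\delta n$, then $\sigma=\sqrt m-\sqrt n$ satisfies $\kappa m\le\sigma^2\le m$, and (H2) holds with probability at least $1-Ce^{-cm}$.*

*Proof.* We have $\sigma\ge c_1\sqrt m$ with $c_1=1-(1+\delta)^{-1/2}$. We take $\kappa\le c_1^2$.

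Fix $J$ with $|J|\le\kappa m$. Minimizing the sum in (H2) over $b$ amounts to centering the remaining sensors. Its minimum over $b$ and $v$ is thus the squared smallest singular value of an $(m-|J|-1)\times n$ standard Gaussian matrix. For small $\kappa$ and large $n$,

$$\sqrt{m-|J|-1}-\sqrt n\ge(1-\theta/2)\sigma .$$

By (4.1) and a union bound, the second part of (H2) fails with probability at most $(e/\kappa)^{\kappa m}e^{-\theta^2c_1^2m/8}$. For small $\kappa$ this is at most $e^{-cm}$.

The singular value $\sigma_{h+1}$ is a $1$-Lipschitz function of $G$. It is therefore enough to show that its median is at most $(1+\theta/2)\sigma$. When $m/n$ exceeds a sufficiently large $\Lambda=\Lambda(\theta)$, this holds even for $\sigma_n$, by (4.1).

For $m/n\in[1+\delta,\Lambda]$ we use the Marchenko–Pastur theorem [15]. If $n\to\infty$ and $m/n\to\alpha>1$, the empirical law of the $\sigma_i^2/n$ converges in probability to a density that depends continuously on $\alpha$ and is positive between $(\sqrt\alpha-1)^2$ and $(\sqrt\alpha+1)^2$. So the fraction of singular values below $(1+\theta/2)\sigma$ has a limit that is bounded away from zero for $\alpha\in[1+\delta,\Lambda]$. By compactness, the bound on the median holds for small $\kappa$ and all large $n$. $\square$

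We now have all the ingredients of the main theorem.

**Theorem 4.1 (sharp threshold for a benign landscape).** *Let $m>n\ge2$, and let the sensors be independent standard Gaussian vectors in $\mathbb R^n$.*

1. *There are absolute constants $K,C,c>0$ such that the array is $K$-benign with probability at least $1-Ce^{-c(m-n)}$. In particular, with at least this probability, every source with exact positive ranges is the only local minimizer of its problem (LS).*
2. *For every $\eta>0$ there are $n_0,C_\eta,c_\eta>0$, depending only on $\eta$, such that for $n\ge n_0$ the array is $(1+\eta)$-benign with probability at least $1-C_\eta e^{-c_\eta(m-n)}$.*
3. *With probability at least $2^{-(m-n)/2}$, there is a source for which (LS) with exact ranges has a local minimizer that is not global.*

*Proof.* We start with part 2. Apply Section 3.1 with $\eta/(1+\eta)$ in place of $\eta$. This fixes $\theta,\gamma,\ell$ and $n_1$. Proposition 4.2 then fixes $\delta$, Proposition 4.3 fixes $\kappa$ and $n_3$, and Proposition 3.2 fixes $n_2$. Let $n_0=\max\{n_1,n_2,n_3\}$. For $k\le\delta n$, combine Propositions 3.1, 4.1 and 4.2. For $k>\delta n$, combine Propositions 3.2, 4.1 and 4.3.

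For part 1, part 2 with $\eta=1$ covers all but finitely many $n$. Fix one of the remaining dimensions, and let $\nu$ be the standard Gaussian measure. As a function of the uncentered sensors, $\mathcal W_2(\nu_{\mathcal A},\nu)$ is $m^{-1/2}$-Lipschitz. Its median tends to zero as $m\to\infty$, by the law of large numbers. So it exceeds the $\delta$ of Proposition 3.3(1) with probability at most $Ce^{-cm}$. Taking the worst constants over these finitely many dimensions proves the first assertion. With exact ranges $\min f=0$, so every local minimizer $q$ has $r(q)=r(\bar x)$. Since $\sigma_1>0$ almost surely, (2.6) gives $q=\bar x$.

For part 3, the eigenvalues $\lambda_i=\sigma_i^2$ have joint density proportional to

$$\prod_i\lambda_i^{k/2-1}e^{-\lambda_i/2}\prod_{i<j}(\lambda_j-\lambda_i)$$

on $0<\lambda_1<\dots<\lambda_n$ [17, Section 3.2]. Given $\lambda_2,\dots,\lambda_n$, the density of $\lambda_1$ on $(0,\lambda_2)$ thus has the form $\lambda^{k/2-1}g(\lambda)$ with $g$ decreasing. Hence

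$$\int_0^{\lambda_2/2}\lambda^{k/2-1}g(\lambda)\,d\lambda=2^{-k/2}\int_0^{\lambda_2}\lambda^{k/2-1}g(\lambda/2)\,d\lambda\ge2^{-k/2}.$$

So $\mathbb P(\sigma_2^2>2\sigma_1^2)\ge2^{-k/2}$, and Proposition 2.2 applies. $\square$

**Remark 4.1.** Along any sequence of pairs $m>n\ge2$, the probability that no source with exact ranges has a spurious local minimizer tends to one if and only if $m-n\to\infty$. By translation and scaling, the theorem holds for every isotropic Gaussian law. For independent sensors uniform in a ball of fixed dimension $n\ge2$, Proposition 3.3 shows that almost surely the array is $K$-benign for all large $m$, with $K=K(n)$.

## 5 Consequences for Simple Algorithms

As noted in [14], alternating minimization applied to the smooth reformulation of (LS) gives the fixed point method SFP of [3]:

$$x^{k+1}=T(x^k),\qquad T(x):=\frac1m\sum_{j=1}^m\Big(a_j+d_j\frac{x-a_j}{\|x-a_j\|}\Big)=x-\frac{\nabla f(x)}{2m}. \tag{5.1}$$

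From now on $k$ is the iteration index. To apply Theorem 4.1 we need the limit to be a second-order critical point. The convergence argument below follows [1, 5], and the treatment of saddles follows [13]. The sensors, where $T$ is discontinuous, need a separate argument.

**Proposition 5.1.** *Suppose that the sensors are distinct and $\sigma_1>0$. For every $d\in\mathbb R^m_{++}$ and almost every $x^0$, the sequence (5.1) is well defined and converges to a second-order critical point.*

*Proof.* The sensors do not lie on a line. Hence on $\mathbb R^n\setminus\mathcal A$ the map $T$ is the gradient of a strictly convex function, and

$$T'(x)=\frac1m\sum_jw_j(I-u_ju_j^T)\succ0 .$$

So $T$ is an injective local diffeomorphism, and preimages of null sets are null. In particular, almost every orbit avoids $\mathcal A$.

Such an orbit is bounded, because $T$ has bounded range. Since $f-m\|\cdot\|^2$ is concave,

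$$f(x^k)-f(x^{k+1})\ge m\|x^{k+1}-x^k\|^2=\tfrac12\|\nabla f(x^k)\|\,\|x^{k+1}-x^k\| .$$

Let $f^*=\lim f(x^k)$. If this value is attained, the orbit is eventually constant. Otherwise we use that $f$ is continuous, semi-algebraic, and constant on the compact set of cluster points. The uniform Kurdyka–Łojasiewicz property ([4] and [5, Lemma 6]) gives a concave increasing function $\psi\ge0$ with $\psi'(f(x^k)-f^*)\|\nabla f(x^k)\|\ge1$ for large $k$. Then

$$\|x^{k+1}-x^k\|\le2\psi(f(x^k)-f^*)-2\psi(f(x^{k+1})-f^*).$$

Thus the orbit has finite length and converges.

Next we exclude convergence to a sensor $a_i$. The other sensors do not all lie on one line through $a_i$. So near $a_i$, for some $c>0$,

$$T'(x)\succeq cI+\frac{d_i}{m\|x-a_i\|}(I-u_iu_i^T).$$

Hence $\det T'\ge2$ on a small punctured ball about $a_i$. Let $E$ be the set of points whose entire orbit stays in that punctured ball. Then $T(E)\subset E$, and injectivity gives

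$$2\operatorname{vol}E\le\operatorname{vol}T(E)\le\operatorname{vol}E .$$

So $E$ is null, and so is the set of points whose orbit eventually enters $E$.

Any other limit is a fixed point of $T$, hence a critical point of $f$. If $\nabla^2f$ has a negative eigenvalue there, then $T'$ has an eigenvalue larger than $1$. By the center-stable manifold theorem [21, Theorem III.7], such a point has a neighborhood in which all orbits that never leave lie on a submanifold of positive codimension. Countably many of these neighborhoods cover all such points. The starting points attracted to them therefore form a null set. $\square$

**Theorem 5.1 (global guarantees from almost every start).** *Suppose that the array is $K$-benign, has distinct sensors, and has $\sigma_1>0$. For Gaussian sensors this holds with the factors and probabilities of Theorem 4.1(1) and (2). Let $d\in\mathbb R^m_{++}$ be given by (1.1), and put*

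$$t=(1+\sqrt K)\|\varepsilon\|,\qquad r_-=\min_jr_j(\bar x),\qquad r_+=\max_jr_j(\bar x).$$

*For almost every $x^0$, the iteration (5.1) converges to a point $x^*$ with*

$$f(x^*)\le K\min f,\qquad\|x^*-\bar x\|\le\frac{t(2r_++t)}{2\sigma_1}.$$

*If, in addition,*

$$t<r_-\min\Big\{\frac12,\ \frac{\sigma_1^2}{9\sqrt m\,r_+^2}\Big\}, \tag{5.2}$$

*then $x^*$ is the global minimizer of (LS), and there is no other local minimizer.*

*Proof.* Convergence and the first bound follow from Proposition 5.1. Every second-order critical point $q$ satisfies $f(q)\le Kf(\bar x)=K\|\varepsilon\|^2$. Hence

$$\|r(q)-d\|\le t,\qquad\|r(q)-r(\bar x)\|\le t .$$

The second bound now follows from (2.6) with $p=\bar x$.

Assume (5.2). Every second-order critical point then satisfies $\frac12r_j(\bar x)\le r_j(q)\le\frac32r_j(\bar x)$. Since $\|\varepsilon\|\le t/2$, we also have $d_j\ge\frac34r_j(\bar x)$. Thus $w_j\ge1/2$ and $\mu\le2\sqrt m\,t/r_-$.

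Suppose that $p\ne q$ is a global minimizer. It is also a second-order critical point, so $r_j+s_j\le3r_+$. By (2.6) and (5.2),

$$W\ge\frac{\|y\|^2}{18r_+^2}\ge\frac{2\sigma_1^2D^2}{9r_+^2}>\mu D^2 .$$

Then (2.2) gives $f(q)<f(p)$, which is impossible. So there is exactly one second-order critical point, and it is the global minimizer. $\square$

**Remark 5.1.** We do not prove avoidance of saddles for Algorithm 1 of [14]. The same guarantees do hold for it with restarts, provided that its penalties exceed $2$ and each run is taken to its limit.

In the notation of [14], start at $x^0\notin\mathcal A$ with

$$u_j^0=\frac{x^0-a_j}{\|x^0-a_j\|},\qquad v_j^0=d_ju_j^0,\qquad w_j^0=a_j-x^0 .$$

By [14, Proposition 3.4 and Theorem 4.1], the augmented Lagrangian does not increase, and $x^k$ converges to a sensor or to a critical point of $f$. At the start and at the limit, the augmented Lagrangian equals $\frac12(f-\|d\|^2)$. So a run does not increase $f$.

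If the limit is not a second-order critical point, it is not a local minimizer, and we restart from a nearby point outside $\mathcal A$ with a smaller value. By the semi-algebraic Sard theorem, $f$ takes only finitely many values at its critical points and at the sensors. After finitely many restarts the limit is therefore a second-order critical point, and the conclusions of Theorem 5.1 about $x^*$ apply to it.
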